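# Causal Bandits: Learning Good Interventions without Learning the Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine for which causal graphs a good intervention can be found with polynomially many experiments when the mechanisms that respond to interventions are unknown and unrestricted. Existing guarantees that exploit the graph grow exponentially with the number of parents of a variable. We show that parents the learner cannot influence are costly only when they are shared, and we measure the sharing by a width that is computable by maximum flow. Given the distribution of these covariates, a class of graphs has polynomial sample complexity for every set of hard or soft interventions if and only if its width is bounded. Our algorithms succeed even when no row of any mechanism's probability table is seen twice.

## 1 Introduction

Experiments in manufacturing, agriculture and medicine often concern systems with many adjustable parts, where only a tiny fraction of the possible settings can be tried. The causal bandit model of Lattimore, Lattimore and Reid (2016) asks how much a known causal graph helps in this situation.

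Their first result concerns a reward with $N$ independent binary causes. The reward is an arbitrary function of these causes, so its table has $2^N$ rows, yet their algorithm finds a good intervention without estimating any row. For general graphs they assume that the distribution of the reward's parents is known under every action, and they pose the removal of this assumption as an open problem. Later algorithms remove it by estimating the tables row by row, which brings back the exponential cost.

To see what is at stake, consider the manager of a production line with $N$ stages. Each stage has several settings. Its output depends on its setting, on a few earlier stages, and on a long list of measured properties of the raw materials. For each batch she chooses the settings, and afterwards she sees the measurements, the intermediate outputs and whether the batch passed inspection. There are exponentially many combinations of settings. She cannot tabulate a stage, because it never meets the same conditions twice. She cannot ignore the measurements either, because they confound the stages. Can she still find good settings from a modest number of batches?

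**Contributions** We answer this question for every graph. In §2 we split the variables into *covariates*, which no action affects, and *system variables*, whose mechanisms are unknown. We then define a width $m(\mathcal G)$. It is large only if some variable has many system parents, or if many system variables are linked together by large sets of common causes.

In §3 we treat independent covariates and allow the learner to clamp system variables while exploring. Suppose variables take $q$ values, each system variable has at most $d$ system parents, and any two share at most $c$ covariate parents. Then a fixed design has simple regret $\tilde O(N^2\sqrt{q^{4d+4+c}/T})$, however many covariate parents each variable has.

In §4 the covariates may form any acyclic graph, and the learner may play only the allowed actions. We prove an upper and a lower bound for every graph. Together they give the main result, Corollary 5: *a class of graphs has polynomial sample complexity for all action sets exactly when its width is bounded.* We assume that the covariate distribution is known. This assumption can be dropped when the covariates themselves have boundedly many parents.

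**Related Work** Sen et al. (2017) extend the importance sampling approach of Lattimore et al. to soft interventions with known distributions. Yabe et al. (2018) allow unknown tables and arbitrary hard interventions, but their bound applies only once $T$ is large compared with the total number of rows. Sawarni et al. (2023) explore with the covering interventions of Acharya et al. (2018) and obtain regret $\tilde O(\sqrt{N\Delta 2^{\Delta}\log|\mathcal A|/T})$ on binary graphs of in-degree $\Delta$. They can treat covariates as hidden, at a cost exponential in the size of the resulting confounded components. Maiti et al. (2022) study atomic interventions, where the number of actions is already small.

For soft interventions on all variables, Varici et al. (2023) assume linear mechanisms. Yan et al. (2024) allow general classes of mechanisms and pay for their eluder dimension and metric entropy, which are exponential in the in-degree for unrestricted tables. To our knowledge, no earlier bound is polynomial when there are exponentially many actions and every mechanism is an arbitrary function of many parents.

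On the negative side, Liu et al. (2024) show that a separating variable with unknown distribution need not improve the minimax regret. Robins and Ritov (1997) show that a measured confounder of high dimension can be impossible to adjust for. Our lower bounds combine their idea with the pairwise keys of Chaum (1988).

The upper bounds also borrow several tools. Fixing the inputs outside one set, so that functions of other sets become small tables, is the argument of Nisan and Wigderson (1994). Fitting a model only against a class of tests goes back to Yatracos (1985); see also Dwork et al. (2021). Algorithm 2 follows the optimistic elimination scheme of Sun et al. (2019), and its analysis adapts coverage arguments of Kearns and Singh (2002) and Xie et al. (2023). For dependent covariates we use trek separation (Sullivant et al., 2010), important separators (Marx, 2006) and a sampling argument in the style of Wyner (1975).

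## 2 Problem Setup

A *causal graph* $\mathcal G$ is a directed acyclic graph whose vertices are split into covariates $\mathcal Z$ and system variables $X_1,\dots,X_N$, with $N\ge2$. No edge leads from a system variable to a covariate. The reward $Y=X_N$ is binary, and every system variable has a directed path to $Y$. Every variable takes at most $q\ge2$ values. The covariate vector $Z$ has a law $P$ that factorises over $\mathcal G$.

A *mechanism* for a system variable is a table giving its distribution for each configuration of its parents. The reward has one mechanism, and each other system variable has $q$. The collection of all these tables is the *model* $\theta$. An *action* $a\in[q]^{N-1}$ selects a mechanism for each of $X_1,\dots,X_{N-1}$. Its mean reward is $\mu_a(\theta)=\mathbb E_{\theta,a}[Y]$.

The learner knows $\mathcal G$, $P$ and a nonempty set $\mathcal A\subseteq[q]^{N-1}$ of allowed actions, but knows nothing about $\theta$. In each of $T$ rounds it chooses an action and then observes a fresh sample of all the variables. It finally recommends some $\hat a\in\mathcal A$ and suffers simple regret
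$$R_T=\mu^*-\mathbb E[\mu_{\hat a}(\theta)],\qquad \mu^*=\max_{a\in\mathcal A}\mu_a(\theta).$$
The *sample complexity* $T^*(\mathcal G,q,\varepsilon)$ is the least $T$ such that, for every $P$ and $\mathcal A$, some algorithm has $R_T\le\varepsilon$ in every model.

The choice $\mathcal A=[q]^{N-1}$ is the usual model of soft interventions. A hard intervention $do(X_i=x)$ selects a constant mechanism, so increasing $q$ by one covers every set of hard interventions on system variables. A system variable that cannot be manipulated is one whose coordinate is constant on $\mathcal A$.

**Overlap** A set $C\subseteq\mathcal Z$ *separates* a covariate $e$ from $S\subseteq\mathcal Z$ if every directed path from $e$ to $S$ meets $C$. Paths of length zero count. The *overlap* $o(S,S')$ is the least value of $|C|+|C'|$ such that every covariate is separated from $S$ by $C$ or from $S'$ by $C'$. This is the size of a smallest trek separator. If there are no edges between covariates, then $o(S,S')=|S\cap S'|$. Taking unions of separators shows that overlap is subadditive in each argument.

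**Width** Let $S_v$ be the set of covariate parents of a system variable $v$. Let $d\ge1$ be the largest number of system parents of any variable. Let $\Gamma_j$ be the undirected graph on the system variables that joins distinct $u,v$ when $o(S_u,S_v)>j$. The *width* is
$$m=m(\mathcal G)=\min\{j\ge d:\text{ every component of }\Gamma_j\text{ has at most }j\text{ vertices}\}.$$
Overlaps are maximum flows (see §10), so $m$ can be computed in polynomial time.

**Blocks** Our algorithms use a partition of the system variables into *blocks*. For a block $D$, let $S_D=\bigcup_{v\in D}S_v$, and let $\bar D$ consist of $D$ and its system parents. The partition has *parameters* $(k,c)$, where $c\ge1$, if
$$|\bar D|\le k\quad\text{and}\quad o(S_D,S_{D'})\le c\qquad\text{for every block }D\text{ and every other block }D'.$$
By subadditivity, the components of $\Gamma_m$ form a partition with parameters $(m^2+m,\ m^3)$.

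## 3 Regret Bounds for Independent Covariates

In this section there are no edges between covariates. As in Sawarni et al. (2023), exploration is unrestricted: the learner may select any mechanisms and may clamp any of $X_1,\dots,X_{N-1}$ to chosen values. Only the recommendation must lie in $\mathcal A$. Both simplifications are removed in §4.

The idea is to learn a block only as well as the rest of the system can perceive it. The following definitions make this precise, and they apply to any covariate graph.

A *cell* of $D$ is a pair $(s,w)$, where $s$ is a value of $Z_{S_D}$ of positive probability and $w$ is a value of $X_{\bar D}$. For functions on cells, put
$$\langle f,g\rangle=\sum_{s,w}P(s)f(s,w)g(s,w).$$
For a model $\vartheta$ and an action $a$, let $\phi_D^{\vartheta,a}(s,w)$ be the product over $v\in D$ of the probability that $v$ takes the value $w_v$, given the parent values in $(s,w)$. This function depends on $a$ only through its restriction $a_D$.

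A *filter* for a block is a $[0,1]$-valued function of its cells. Given a model $\vartheta$, an action $a$, filters $\chi_{D'}$ and a function $r:\{0,1\}\to\{0,1\}$, define
$$\tau(s,w)=\mathbb E\Big[\sum_{x:\,x_{\bar D}=w}r(x_N)\prod_{D'\ne D}\big(\phi_{D'}^{\vartheta,a}\chi_{D'}\big)(Z_{S_{D'}},x_{\bar D'})\ \Big|\ Z_{S_D}=s\Big].$$
We call $\tau$ a *test* for $D$ and write $\mathcal T_D$ for the set of all tests. A test takes values in $[0,1]$, because for fixed $Z$ and $x_D$ the mechanisms outside $D$ define a probability distribution. It does not involve the mechanisms inside $D$. For every function $g$ of the cell of $D$,
$$\mathbb E_{\vartheta,a}\Big[r(Y)\,g\prod_{D'\ne D}\chi_{D'}\Big]=\langle\phi_D^{\vartheta,a},\,g\tau\rangle. \tag{1}$$

**The Fixed Design Algorithm** An *experiment* consists of a block $D$, a choice of mechanisms for $D$, and values to which $\bar D\setminus D$ is clamped. There are at most $Nq^k$ experiments. We write $\hat{\mathbb E}$ for an empirical mean.

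> **Algorithm 1**
> 1. Run each experiment $n=\lfloor T/(Nq^k)\rfloor$ times and record the cells of its block.
> 2. Choose a model $\hat\theta$ that minimises
> $$\Lambda(\vartheta)=\sum_{\text{experiments}}\ \sup_{\tau\in\mathcal T_D}\big|\mathbb E_\vartheta\tau-\hat{\mathbb E}\tau\big|.$$
> 3. Return $\hat a\in\arg\max_{a\in\mathcal A}\mu_a(\hat\theta)$.

**Theorem 1.** *For independent covariates and any partition with parameters $(k,c)$, Algorithm 1 has*
$$R_T\in O\left(\sqrt{\frac{N^4q^{4k+c}\log q}{T}}\right).$$

With one variable per block, $k=d+1$ and $c$ bounds the number of covariate parents that two variables share. The total number of covariate parents does not appear. The next theorem shows that exponential dependence on the width is necessary on every graph.

**Theorem 2.** *Let $\mathcal G$ have independent covariates and width $m$. Let $P$ be uniform and $\mathcal A=[q]^{N-1}$. If $T+1\le q^{m/2}/(8\sqrt m)$, then every algorithm, even one that may clamp, has $R_T\ge1/3$ in some model.*

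The proofs are in §7 and §8.

## 4 Regret Bounds for General Graphs

We now allow any covariate graph and require every action played to lie in $\mathcal A$. Two difficulties arise.

First, the inputs of a block can no longer be set directly. They come from other unknown mechanisms, which may themselves react to earlier outputs of the same block. The learner must discover which inputs are reachable, and must distinguish the behaviour of a block from that of its surroundings.

Second, fixing the covariates outside $S_D$ now changes the law of those inside, so the argument behind Theorem 1 no longer applies.

We meet the first difficulty with optimism and a larger class of tests. The second affects only the analysis. Let $\mathcal T_D^L$ be the set of products of $L$ factors, each of the form $\tau$ or $1-\tau$ with $\tau\in\mathcal T_D$. Since $0\in\mathcal T_D$, shorter products are included.

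> **Algorithm 2** (inputs $J$ and $n$)
>
> Set $L=J^4$ and $\beta=J^{-8}$. Let $\Theta_1$ be the set of all models. For $t=1,\dots,J$:
> 1. Choose $(\theta_t,a_t)\in\Theta_t\times\mathcal A$ to maximise $\mu_{a_t}(\theta_t)$. If $\Theta_t$ is empty, choose any $a_t\in\mathcal A$.
> 2. Play $a_t$ for $n$ rounds. Let $\hat{\mathbb E}_t$ be the empirical mean over these rounds.
> 3. Let $\Theta_{t+1}$ contain those $\vartheta\in\Theta_t$ with $|\mathbb E_{\vartheta,a_t}g-\hat{\mathbb E}_tg|\le\beta$ for every block $D$ and every $g\in\mathcal T_D^L$.
>
> Return $a_t$ for a uniformly random $t\in[J]$.

**Theorem 3.** *Fix any graph, any action set, a partition with parameters $(k,c)$, and $\varepsilon\in(0,1)$. Put*
$$J=\lceil12Nq^k/\varepsilon\rceil,\qquad c_1=c4^c,\qquad c_2=2^c4^{c_1}.$$
*Let $M=q^c$ if there are no edges between covariates, and $M=J^{36c_1c_2}$ otherwise. With $n=MJ^{26}$, Algorithm 2 uses $T=MJ^{27}$ rounds and has $R_T\le\varepsilon$.*

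**Theorem 4.** *Let $\mathcal G$ be any graph of width $m$, and let $\mathcal A=[q]^{N-1}$. There is a covariate law for which the following holds. If $T+1\le2^{-m-3}q^{\sqrt m/8}$, then every algorithm, even one that may clamp, has $R_T\ge1/3$ in some model.*

The proofs are in §9 and §10. We have not tried to optimise the exponents.

**Corollary 5.** *Let $\mathcal C$ be any class of causal graphs. Then $T^*(\mathcal G,q,\varepsilon)$ is bounded on $\mathcal C$ by a polynomial in $N$, $q$ and $1/\varepsilon$ if and only if $\sup_{\mathcal G\in\mathcal C}m(\mathcal G)<\infty$.*

*Proof.* If the width is bounded, apply Theorem 3 to the components of $\Gamma_m$. Otherwise, given a polynomial, fix a graph in $\mathcal C$ for which $\sqrt m/8$ exceeds its degree. Then let $q\to\infty$ in Theorem 4, with $\varepsilon=1/4$. ∎

For independent covariates the two bounds are much closer. Theorems 2 and 3 give
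$$\frac{q^{m/2}}{8\sqrt m}-1\ \le\ T^*(\mathcal G,q,1/4)\ \le\ N^{27}q^{O(m^3)}.$$
In that case a family of binary problems has sample complexity quasi-polynomial in $N$ exactly when its width is polylogarithmic in $N$.

**Remark 6.** If each covariate has at most $b$ parents, the learner need not know $P$. Spend $T_0$ extra rounds forming the add-one estimate $\hat P$ of the covariate tables.

A binomial variable $B$ with parameters $(j,p)$ satisfies $\mathbb E[1/(B+1)]\le1/((j+1)p)$. Together with $\mathrm{KL}\le\chi^2$, this shows that a row estimated from $j$ samples has expected divergence at most $q/(j+1)$. Applying the same inequality to the number of samples in each row gives $\mathbb E\,\mathrm{KL}(P,\hat P)\le|\mathcal Z|q^{b+1}/T_0$.

Let $\eta$ be the total variation distance between $P$ and $\hat P$. Replacing $P$ by $\hat P$ moves the law of $T+1$ rounds by at most $(T+1)\eta$, and moves $\mu^*$ by at most $\eta$. By Pinsker's inequality, Algorithm 2 run with $\hat P$ has regret at most $2\varepsilon$ once $T_0\ge|\mathcal Z|q^{b+1}(T+2)^2/\varepsilon^2$. So for bounded $b$, Corollary 5 holds for learners who know only the graph and the action set, with $N+|\mathcal Z|$ in place of $N$.

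## 5 Examples

**Sparse graphs.** If every system variable has at most $\Delta$ parents, then all overlaps are at most $\Delta$, so $m\le\Delta$. The classes of bounded in-degree studied previously are therefore of bounded width.

**Large tables with small overlaps.** Take $q=2$. Let the covariates be the $N$ points of a projective plane, independent and uniform. Let each system variable read the points of its own line and at most two system parents. Every table has more than $2^{\sqrt N}$ rows, there may be $2^{N-1}$ actions, and every two system variables are confounded. The probability that any row is seen twice in $T$ rounds is at most $NT^22^{-\sqrt N}$. Nevertheless $m\le2$. Algorithm 1 has regret $O(N^2/\sqrt T)$, and Algorithm 2 needs polynomially many rounds without clamping.

**Covariates in time.** Let the covariates form a chain $Z_1\to Z_2\to\cdots\to Z_{\ell N}$, and suppose each system variable reads $\ell$ of them. If the variables read disjoint intervals, all overlaps equal one and $m=d$. Suppose instead that $X_i$ reads the times congruent to $i$ modulo $N$. Then consecutive variables have overlap $\ell$, so $m\ge\min\{\ell,N\}$. The two graphs have the same in-degrees, and in neither do two system variables share a covariate parent. For fixed $d$ and growing $\ell$ and $N$, only the first family has polynomial sample complexity.

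## 6 Discussion & Future Work

The tables in a causal model may be far too large to estimate while the effects of all interventions remain learnable. Corollary 5 identifies the graph classes on which a good intervention can always be found with polynomially many experiments.

**Sharper Exponents** For independent covariates the exponent of $q$ lies between $m/2$ and $O(m^3)$. For general graphs our upper exponent is doubly exponential in $m^3$, and we expect that this is far from the truth. We do not know whether the $T^{-1/2}$ rate of Theorem 1, with a polynomial constant, is possible without clamping.

**Cumulative Regret** Algorithm 2 recommends a uniformly random one of the actions it played, so its cumulative regret is at most $\varepsilon T$. Conversely, any algorithm with small average regret yields a good recommendation in the same way. Corollary 5 therefore also describes the horizon needed for small average regret.

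**Hidden Confounders** Suppose some pairs of system variables have a hidden common cause, which is a finite-valued root with those two children. Give each such pair infinite overlap, so that each hidden variable belongs to one block. The proofs then need three changes. Average $\phi_D$ over the hidden variables of $D$. Fix the hidden values before derandomising the tables in Lemma 7. Let a hidden fair bit serve as the key of its edge in Lemma 8. With these changes Corollary 5 holds for such graphs too.

**Particular Action Sets** The upper bounds hold for every action set, but the lower bounds use soft interventions on all system variables. A graph of large width may be easy for a particular set of hard interventions. We do not characterise such pairs, nor the case of an unknown covariate law with large in-degrees.

**Computation** Our results count experiments. Both algorithms search over all models and are not computationally efficient.

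## 7 Proof of Theorem 1

We first show that the means of all tests can be estimated at once. The lemma is stated in the generality needed for Theorem 3.

An *$(M,\delta)$-splitting* for a block $D$ is a random law $P_\xi$ of the covariates with three properties:

1. $\mathbb E_\xi P_\xi=P$.
2. $\mathbb E_\xi\sum_s|P_\xi(s)-P(s)|\le\delta$, where $s$ ranges over the values of $Z_{S_D}$.
3. For every $\xi$ and every block $D'\ne D$, the vector $Z_{S_{D'}}$ takes at most $M$ values under $P_\xi$.

**Lemma 7.** *Suppose $D$ has an $(M,\delta)$-splitting, and let $H=2NMq^k\log(2q)$. Draw $n$ independent cells of $D$ from any distribution under which $s$ has law $P$. Then*
$$\mathbb E\sup_{g\in\mathcal T_D^L}|\hat{\mathbb E}g-\mathbb Eg|\le\sqrt{LH/n}+2L\delta .$$

*Proof.* For a test $\tau$, let $\tau_\xi$ be given by the same formula with $P_\xi$ in place of $P$. Set it to zero where $P_\xi(s)=0$. By property 1,
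$$\tau(s,w)=\mathbb E_\xi\Big[\frac{P_\xi(s)}{P(s)}\,\tau_\xi(s,w)\Big].$$
Hence $|\tau-\mathbb E_\xi\tau_\xi|\le\gamma(s)$, where $\gamma(s)=\mathbb E_\xi|P_\xi(s)/P(s)-1|$. By property 2, $\gamma$ has mean at most $\delta$.

Let $\boldsymbol\xi=(\xi_1,\dots,\xi_L)$ be independent copies of $\xi$. For $g\in\mathcal T_D^L$, form $g_{\boldsymbol\xi}$ by using $P_{\xi_i}$ in the $i$th factor. All factors lie in $[0,1]$, so $|g-\mathbb E_{\boldsymbol\xi}g_{\boldsymbol\xi}|\le L\gamma(s)$. It is therefore enough to prove, for each fixed $\boldsymbol\xi$, that
$$\mathbb E\sup_g|\hat{\mathbb E}g_{\boldsymbol\xi}-\mathbb Eg_{\boldsymbol\xi}|\le\sqrt{LH/n}.$$

By property 3, $\tau_\xi$ depends on at most $Mq^k$ rows of each selected table and at most $Mq^k$ values of each filter. Which rows and values these are depends only on $\xi$. Independently replace each row by a point mass drawn from that row, and each filter value by a Bernoulli variable with that mean. Each product in the definition of $\tau_\xi$ uses one entry from each table and each filter, so the expectation of the new function is $\tau_\xi$.

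There are four choices of $r$. So all the functions $\tau_\xi$ and $1-\tau_\xi$ lie in the convex hull of one set of at most $8(2q)^{NMq^k}\le e^H$ functions with values in $[0,1]$. All the $g_{\boldsymbol\xi}$ then lie in the convex hull of at most $e^{LH}$ such functions. Hoeffding's maximal inequality bounds the expected supremum by $\sqrt{(LH+\log2)/(2n)}\le\sqrt{LH/n}$. ∎

For independent covariates, let $\xi$ be the value of the covariates outside $S_D$, and let $P_\xi$ be the conditional law given $\xi$. This is a $(q^c,0)$-splitting.

*Proof of Theorem 1.* We may assume $T\ge Nq^k$, since otherwise the bound is trivial.

Fix an action $a$, and pass from $\theta$ to $\hat\theta$ one block at a time. Apply (1) with $r(y)=y$, $g=1$ and all filters equal to one. The step for $D$ changes the mean reward by $\langle\phi_D^{\hat\theta,a}-\phi_D^{\theta,a},\tau\rangle$ for some $\tau\in\mathcal T_D$.

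The quantity $\langle\phi_D^{\vartheta,a},\tau\rangle$ is the sum of $\mathbb E_\vartheta\tau$ over the experiments with block $D$ and mechanisms $a_D$. Therefore, for all $a$,
$$|\mu_a(\hat\theta)-\mu_a(\theta)|\le\Lambda(\hat\theta)+\Lambda(\theta)\le2\Lambda(\theta).$$
Lemma 7 with $L=1$, $M=q^c$ and $\delta=0$ now gives
$$R_T\le4\,\mathbb E\Lambda(\theta)\le4Nq^k\sqrt{2Nq^{k+c}\log(2q)/n}.$$
The result follows from $n\ge T/(2Nq^k)$. ∎

## 8 Proof of Theorem 2

In this section and in §10, $\mathcal A=[q]^{N-1}$ and clamping is allowed during exploration. We regard the recommendation as an extra round $T+1$, whose expected reward is $\mathbb E[\mu_{\hat a}]$.

**Lemma 8.** *Consider a tree, not necessarily a subgraph of $\mathcal G$, on a set $U$ of $j\ge2$ system variables. Suppose each edge $uv$ has a label $\nu_{uv}$ that is uniform on at least $\kappa$ values, and that is almost surely both a function of $Z_{S_u}$ and a function of $Z_{S_v}$. Then every algorithm has, in some model,*
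$$R_T\ge\frac12-\frac{T+1}{q^{j-1}}-\frac{j(T+1)^2}{2\kappa}.$$

*Proof.* We draw the model at random. Choose $a_u^*\in[q]$ uniformly and independently for $u\in U\setminus\{Y\}$. For each tree edge, choose an independent uniformly random function $F_{uv}$ from labels to bits. Call $F_{uv}(\nu_{uv})$ the *key* of that edge.

Say that $u\in U$ is *correct* in a round if $u=Y$ or if $u$ runs mechanism $a_u^*$. Each system variable $v$ forms a bit $B_v$ as follows:

- If $v\in U$ is correct, $B_v$ is the sum modulo 2 of the keys of its tree edges.
- If $v\in U$ is not correct, $B_v$ is a fresh fair coin.
- If $v\notin U$, then $B_v=0$.

Each system variable other than $Y$ designates one of its children. An unclamped variable $v$ outputs the sum modulo 2 of $B_v$ and the values of the parents that designated it. The reward also adds 1. Without clamps,
$$Y=1+\sum_{u\in U}B_u\pmod2 .$$
When all of $U$ is correct, every key occurs twice in this sum. Hence $\mu^*=1$.

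Compare this with a reference process in which every $B_u$ with $u\in U$ is always a fresh fair coin. Consider a round in which no edge repeats an earlier label. Its keys are independent fair coins, independent of the past. Over $\mathbb F_2$, any proper subset of the vertex rows of a tree's incidence matrix is linearly independent. So unless all of $U$ is correct, the bits $(B_u)_{u\in U}$ are also independent fair coins. The two processes can thus be coupled until a label repeats or all of $U$ is correct.

A label repeats within $T+1$ rounds with probability at most $j(T+1)^2/(2\kappa)$. In the reference process the actions are independent of $a^*$, so all of $U$ is ever correct with probability at most $(T+1)q^{1-j}$. The reward in round $T+1$ of the reference process has mean $1/2$. This proves the bound on average over models, and hence for some model. ∎

*Proof of Theorem 2.* Suppose first that $m=d$, and let $v$ have $d$ system parents. Let each of these parents output the index of its selected mechanism. Let $v$ output 1 exactly when they equal a uniformly random $a^*\in[q]^d$, and copy this bit along a path to $Y$. All other system variables are constant. The observations do not depend on $a^*$ until the parents of $v$ first take that value. Hence
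$$R_T\ge1-(T+1)q^{-m}\ge7/8 \tag{2}$$
in some model.

Now suppose $m>d$, so that $m\ge2$. By the minimality of $m$, some component of $\Gamma_{m-1}$ has at least $m$ vertices. So for each $j\le m$ there is a tree on $j$ system variables whose edges all have overlap at least $m$. Apply Lemma 8 with $j=m$, $\nu_{uv}=Z_{S_u\cap S_v}$ and $\kappa=q^m$. It gives $R_T\ge\frac12-\frac18-\frac1{128}>\frac13$. ∎

## 9 Proof of Theorem 3

We construct splittings for general covariate graphs and then analyse the algorithm.

### 9.1 Splitting dependent covariates

Fix a block $D$ and write $S=S_D$. All paths in this subsection lie in the covariate graph.

For sets $A$ and $C$, let $\operatorname{reach}(A,C)$ be the set of endpoints of directed paths that start in $A$ and avoid $C$. Call $C$ a *separator of $A$* if this set misses $S$. A separator $C$ is *important* if it is minimal under inclusion and no separator $C'$ of $A$ has both $|C'|\le|C|$ and $\operatorname{reach}(A,C')\supsetneq\operatorname{reach}(A,C)$.

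We use one published result (Chitnis et al., 2013).

> *In a directed graph, a set $A$ has at most $4^j$ important separators of size at most $j$.*

It is usually stated for separators disjoint from the two terminal sets. To obtain the form above, add a new source pointing to $A$ and a new sink fed by $S$.

Every separator $C$ is *dominated* by an important one, meaning one that is no larger and whose reach contains that of $C$. To find it, take among the separators with these two properties one of maximal reach, and then one of minimum size.

**Lemma 9.** *Each covariate $e$ can be assigned a separator $K(e)$ of size at most $c_1$ so that the following holds. For every $C$ with $|C|\le c$, the map $K$ takes at most $c_2$ values on the covariates that $C$ separates from $S$.*

*Proof.* Let $I_1,\dots,I_p$ be the important separators of $e$ of size at most $c$. Since $\{e\}$ is a separator, $1\le p\le4^c$. Put $W=\bigcup_i\operatorname{reach}(e,I_i)$.

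Let $K_0$ be the set of vertices outside $W$ that equal $e$ or have a parent in $W$. Each such vertex lies in some $I_i$, so $|K_0|\le c_1$. Since $W$ misses $S$, the set $K_0$ is a separator of $e$, and its reach contains $W$. Let $K=K(e)$ be an important separator of $e$ that dominates $K_0$.

Suppose $C$ separates $e$ from $S$ and $|C|\le c$. Let $B\subseteq C$ be a minimal separator of $e$. We show that $K$ is an important separator of $B$. This proves the lemma, since there are at most $2^c$ choices of $B$, and at most $4^{c_1}$ choices of $K$ for each.

Put $W_0=\operatorname{reach}(e,B)$. Some $I_i$ dominates $B$, so $W_0\subseteq W\subseteq\operatorname{reach}(e,K)$. In particular $K$ misses $W_0$. By minimality, each vertex of $B$ equals $e$ or has a parent in $W_0$. Also, a path from $e$ either stays in $W_0$ or meets $B$. So for every set $K'$ that misses $W_0$,
$$\operatorname{reach}(e,K')=W_0\cup\operatorname{reach}(B,K'). \tag{3}$$
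Thus such a $K'$ is a separator of $e$ if and only if it is a separator of $B$. Applying this to the subsets of $K$ shows that $K$ is a minimal separator of $B$.

Suppose some separator $K'$ of $B$ has $|K'|\le|K|$ and $\operatorname{reach}(B,K')\supsetneq\operatorname{reach}(B,K)$. A path from $B$ to $S$ avoids $W_0$ from its last visit to $B$ onwards. So $K'\setminus W_0$ is still a separator of $B$, and we may assume that $K'$ misses $W_0$.

Some path from $B$ avoids $K'$ and ends outside $\operatorname{reach}(B,K)$. That path meets $K$, so $\operatorname{reach}(B,K')$ contains a vertex of $K$. By (3), $\operatorname{reach}(e,K')\supsetneq\operatorname{reach}(e,K)$. This contradicts the importance of $K$ for $e$. ∎

**Lemma 10.** *For every integer $\ell\ge1$, the block $D$ has a $\big(q^c\ell^{c_2},\ Nc_2\sqrt{q^{c_1}/\ell}\big)$-splitting.*

*Proof.* Write each covariate $e$ as a function of its parents and a finite-valued noise variable $\zeta_e$, with the noise variables independent. We use the following observation twice.

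> If $C$ separates every vertex of $F$ from a set $S'$, then $Z_{S'}$ is a fixed function of $Z_C$ and $(\zeta_e)_{e\notin F}$.

Indeed, consider the vertices that have a path to $S'$ avoiding $C$. They lie outside $F$ and include $S'\setminus C$. Each of their parents is in $C$ or is another such vertex. So they can be computed in topological order.

For each block $D'\ne D$, choose sets $C_{D'}$ and $C'_{D'}$ witnessing $o(S,S_{D'})\le c$. Let $F_{D'}$ be the set of covariates that $C_{D'}$ separates from $S$. Every other covariate is separated from $S_{D'}$ by $C'_{D'}$. So $Z_{S_{D'}}$ is a function of $Z_{C'_{D'}}$ and the noise in $F_{D'}$.

Call each level set of the map $K$ a *piece*, and call a piece *active* if it meets some $F_{D'}$. By Lemma 9, each $F_{D'}$ meets at most $c_2$ pieces. Hence at most $Nc_2$ pieces are active.

Let $\xi$ consist of one list for each active piece, holding $\ell$ independent copies of that piece's noise vector. Under $P_\xi$, each active piece independently takes a uniformly random entry of its list, and all other noise has its usual law. Property 1 holds because the lists are independent. Property 3 holds with $M=q^c\ell^{c_2}$ by the preceding two paragraphs.

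For property 2, switch the active pieces to their lists one at a time. When switching a piece, condition on the earlier lists and on the values of all noise outside the piece. A single set of size at most $c_1$ separates the whole piece from $S$. By the observation, $Z_S$ is now a function of the piece's noise that takes at most $q^{c_1}$ values. The switch replaces its law by the empirical law of $\ell$ independent samples, and the expected $L_1$ distance between these is at most $\sqrt{q^{c_1}/\ell}$. Convexity removes the conditioning, and the triangle inequality sums the errors over the active pieces. ∎

Take $\ell=q^{c_1}(Nc_2J^{14})^2$. Since $q,N\le J$ and $c_2\le J^{c+c_1}$, we have $\ell\le J^{35c_1}$. So in both cases of Theorem 3, every block has an $(M,J^{-14})$-splitting.

### 9.2 Analysis of Algorithm 2

Put $Q=q^k$. Let $\pi_D^{\vartheta,a}\in\mathcal T_D$ be the test in which $r$ and all filters equal one. By (1),
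$$\mathbb E_{\vartheta,a}\,g=\langle\phi_D^{\vartheta,a}\pi_D^{\vartheta,a},g\rangle$$
for every function $g$ of the cell of $D$. For any models $\vartheta$ and $\vartheta'$, we also have
$$\langle\phi_D^{\vartheta,a},1\rangle\le q^{|\bar D\setminus D|}\le Q,\qquad\langle\phi_D^{\vartheta,a},\pi_D^{\vartheta',a}\rangle=1. \tag{4}$$
The first holds because $\phi_D^{\vartheta,a}$ sums to one over $w_D$. The second holds because using $\vartheta$ inside $D$ and $\vartheta'$ outside it gives another model.

The data constrain only the product $\phi\pi$. The next lemma separates the two factors.

**Lemma 11.** *Fix a block $D$ and an action. Let $\phi,\pi$ and $\phi',\pi'$ belong to two models, and suppose that $|\langle\phi\pi-\phi'\pi',g\rangle|\le2\beta$ for all $g\in\mathcal T_D^L$. Then*
$$|\langle\phi-\phi',\pi g\rangle|\le5Q/J^2\qquad\text{for all }g\in\mathcal T_D^L .$$

*Proof.* Put
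$$\sigma=\frac{\pi+\pi'}2,\qquad\rho=\frac{\pi-\pi'}2,\qquad h=\sum_{i=0}^{L-1}(1-\sigma)^i .$$
For $i<L$, both $\pi(1-\sigma)^i$ and $\pi'(1-\sigma)^i$ are convex combinations of members of $\mathcal T_D^L$. Hence
$$|\langle\phi\pi-\phi'\pi',\rho h\rangle|\le2\beta L=2/L .$$

We have $\phi\pi-\phi'\pi'=(\phi-\phi')\sigma+(\phi+\phi')\rho$ and $\sigma h=1-(1-\sigma)^L$. By (4), $\langle\phi,\rho\rangle=\langle\phi',\rho\rangle=0$. Therefore
$$\langle\phi+\phi',\rho^2h\rangle=\langle\phi\pi-\phi'\pi',\rho h\rangle+\langle\phi-\phi',\rho(1-\sigma)^L\rangle\le\frac2L+\frac{2Q}L\le\frac{4Q}L,$$
where we used $|\rho|(1-\sigma)^L\le\sigma(1-\sigma)^L\le1/L$.

Since $h\ge1$, the Cauchy–Schwarz inequality and (4) give $\langle\phi',|\rho|\rangle\le2Q/\sqrt L=2Q/J^2$. Finally,
$$|\langle\phi-\phi',\pi g\rangle|\le|\langle\phi\pi-\phi'\pi',g\rangle|+2\langle\phi',|\rho|\rangle\le2\beta+4Q/J^2\le5Q/J^2 .\qquad∎$$

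*Proof of Theorem 3.* Let $\mathcal E$ be the event that $|\hat{\mathbb E}_tg-\mathbb E_{\theta,a_t}g|\le\beta$ for all phases $t$, all blocks $D$ and all $g\in\mathcal T_D^L$.

Apply Lemma 7 to each phase, conditionally on the past. We have $H\le MJ^2$, $n=MJ^{26}$ and $\delta=J^{-14}$, so each expected supremum is at most $3J^{-10}$. By Markov's inequality and a union bound,
$$\Pr(\mathcal E^c)\le NJ\cdot3J^{-10}/\beta=3N/J\le\varepsilon/2 .$$

Assume from now on that $\mathcal E$ holds. Then $\theta\in\Theta_t$ for all $t$, so $\mu^*\le\mu_{a_t}(\theta_t)$. Moreover, $\theta$ and $\theta_t$ satisfy the hypothesis of Lemma 11 for every block and every earlier action $a_i$.

Write $\pi_{D,i}=\pi_D^{\theta,a_i}$. Let $I_t(D)$ be the set of phases $i<t$ in which $D$ used the same mechanisms as in phase $t$. Define the filter
$$\chi_{D,t}=1-\prod_{i\in I_t(D)}(1-\pi_{D,i})=\sum_{i\in I_t(D)}\pi_{D,i}(1-\chi_{D,i}). \tag{5}$$
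It measures how well earlier phases have covered a cell. It is used only in the analysis.

Fix $t$, and define
$$V(\vartheta)=\mathbb E_{\vartheta,a_t}\Big[(1-Y)\prod_D\chi_{D,t}\Big].$$
Pass from $\theta$ to $\theta_t$ one block at a time. Write $\phi=\phi_D^{\theta,a_t}$ and $\phi'=\phi_D^{\theta_t,a_t}$. By (1) and (5), the step for $D$ lowers $V$ by
$$\langle\phi-\phi',\chi_{D,t}\tau\rangle=\sum_{i\in I_t(D)}\big\langle\phi-\phi',\ \pi_{D,i}\,(1-\chi_{D,i})\tau\big\rangle$$
for some $\tau\in\mathcal T_D$. Each $(1-\chi_{D,i})\tau$ is a product of at most $J$ tests and complements of tests, so it lies in $\mathcal T_D^L$. Also, $\phi$ and $\phi'$ are unchanged when $a_t$ is replaced by $a_i$ with $i\in I_t(D)$. So Lemma 11 bounds each term, and
$$|V(\theta)-V(\theta_t)|\le5NQ/J .$$

Since the filters lie in $[0,1]$,
$$V(\theta_t)\le1-\mu_{a_t}(\theta_t),\qquad V(\theta)\ge1-\mu_{a_t}(\theta)-\sum_D\mathbb E_{\theta,a_t}[1-\chi_{D,t}].$$
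Combining these inequalities gives
$$\mu^*-\mu_{a_t}(\theta)\le\frac{5NQ}J+\sum_D\big\langle\phi_D^{\theta,a_t},\ \pi_{D,t}(1-\chi_{D,t})\big\rangle. \tag{6}$$

Fix $D$ and one of its at most $q^{|D|}$ choices of mechanisms. Over the phases that use this choice, the functions $\pi_{D,t}(1-\chi_{D,t})$ telescope as in (5), and their sum is at most one. By (4), these phases contribute at most $q^{|\bar D\setminus D|}$ in total to the last term of (6). Summed over all phases and blocks, that term is therefore at most $NQ$.

On $\mathcal E$, the average of (6) over the $J$ phases is at most $6NQ/J\le\varepsilon/2$. Adding $\Pr(\mathcal E^c)$ gives $R_T\le\varepsilon$. ∎

## 10 Proof of Theorem 4

If $m=d$, the argument for (2) applies unchanged. So suppose $m>d$, and put $j=\lceil\sqrt m/2\rceil+1$. Since $m\ge2$, we have $j\le m$ and $j\le2\sqrt m$. As in §8, there is a tree on $j$ system variables whose edges all have overlap at least $m$. We build a covariate law that supplies the labels required by Lemma 8.

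Fix a tree edge $uv$. Form a directed graph from a left copy of the covariate graph with its edges reversed, a right copy with its edges unchanged, and an edge from each left vertex to its right copy. The vertex cuts between the left copy of $S_u$ and the right copy of $S_v$ are exactly the pairs $(C,C')$ in the definition of overlap.

By Menger's theorem there are $m$ disjoint paths between these two sets. In the covariate graph they give $m$ pairs of directed paths with the following properties:

- The two paths of a pair start at the same covariate.
- The left paths end in $S_u$ and are pairwise disjoint.
- The right paths end in $S_v$ and are pairwise disjoint.

Let $p=\lfloor q^{1/(2j)}\rfloor$. The value of a covariate can encode $2(j-1)$ registers of $p$ symbols each. Give every covariate a left register and a right register for each tree edge.

For the edge $uv$, the starting covariate of each pair draws a uniform symbol and writes it in both of its registers. Each later vertex of a left path copies the left register of its predecessor, and right paths do the same with right registers. Unused registers are constant. By disjointness, no register receives two instructions. This defines a law that factorises over the covariate graph.

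The $m$ symbols of the edge $uv$ can be read from $Z_{S_u}$ and also from $Z_{S_v}$. They form a uniform label with
$$\kappa=p^m\ge2^{-m}q^{m/(2j)}\ge2^{-m}q^{\sqrt m/4}$$
values. For $T+1\le2^{-m-3}q^{\sqrt m/8}$, Lemma 8 gives
$$R_T\ge\frac12-\frac18-\frac{m2^{-m}}{128}>\frac13 .\qquad∎$$
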